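# Stable jams of congruent disks in a bilevel sweeping model of crowd motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bilevel sweeping model of Cao, Khalil, Mordukhovich, Nguyen and Pereira, a coordinator steers $N$ non-overlapping disks of radius $R$ so as to minimize half the sum of their squared distances to an exit. We establish limits on what local optimality conditions can achieve in this model. For $N=6m(3m+8)$ with $m$ large, we construct a packing that is a strict local minimizer of the cost, up to rotation, although every center is at distance at least $(1-o(1))R\sqrt{2N}/\pi$ from the exit. The jam needs no walls, friction or differences in size. For odd $N\ge3$, we also give a local minimizer of cost at least $R^2N(N^2-1)/24$. No locally minimizing packing costs more than four times this amount, whereas the optimum has order $R^2N^2$. With unit control bounds, suitable initial positions and a long horizon, both packings yield strong local minimizers of the bilevel problem.

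## I. Introduction

Crowds jam in front of doors, and grains jam in hoppers, because they form arches that lean on the walls. In open space there is nothing to lean on. One might therefore expect that identical frictionless disks attracted to a point always reach it, and that a locally optimal way of gathering them is reasonably good.

We show that both expectations fail in the structured crowd model of Cao, Khalil, Mordukhovich, Nguyen and Pereira [1]. There, group $i$ has position $x^i$ and is confined to the disk $D+y^i$, where $D=\{x\in\mathbb R^2:\|x\|\le R\}$. The exit is the origin. The coordinator solves

$$
\begin{aligned}
(P_H)\qquad&\text{Minimize } J(y(T)),\qquad J(y):=\tfrac12\sum_{i=1}^N\|y^i\|^2,\\
&\dot y^i=v^i\in V^i,\quad y(0)=y_0,\quad \|y^i(t)-y^j(t)\|\ge2R\quad(i\ne j),
\end{aligned}
$$

subject to each group solving

$$
\begin{aligned}
(P_L^i)\qquad&\text{Minimize }\int_0^T\|u^i\|^2dt,\\
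&\dot x^i\in f^i(x^i,u^i)-N^{M^i}_{D+y^i(t)}(x^i),\quad u^i\in U^i,\quad x^i(t)\in D+y^i(t).
\end{aligned}
$$

Here $N^{M^i}$ is the normal cone truncated at norm $M^i$.

A *packing* is a point $y\in\mathbb R^{2N}$ satisfying the non-overlapping constraints. We call a packing $\bar y$ a *trap* if every packing near $\bar y$, other than its rotations about the exit, has strictly larger cost. A feasible process is a *strong local minimizer* if no feasible process with uniformly close arc $y(\cdot)$ has smaller cost.

The main result of [1] is a Maximum Principle for $(P_H)$–$(P_L)$. Related principles appear in [2], [3]. It is natural to try to sharpen it by normality or by conditions of higher order. However, a condition satisfied by all strong local minimizers cannot reject a process that ends in a trap. The question is then how bad a trap can be. We prove that it can leave a disk of radius of order $R\sqrt N$ around the exit empty, and that the worst ratio of its cost to the optimum has order exactly $N$.

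The global minimization of $J$ over packings is the penny-packing problem of Graham and Sloane [4] and Chow [5]. Ayala Hoffmann and Henry Vilaxa [6] study conditions for its local minimizers, while our concern is their worst case as $N$ grows. Jams in evacuation through doors are studied by Faure and Maury [7]. The sparse packings of Böröczky and Kahle [8] resist the motion of one disk at a time. Those of Dennis and Corwin [9] resist collective motions, but use unequal radii and periodic boundary conditions. We know of no earlier example of a free-standing stable arch of congruent disks, of unbounded span, around a center of attraction.

Two ingredients are borrowed. The first is the principle that infinitesimal rigidity and positive contact forces imply stability, which comes from tensegrity theory [10], [11]. The second is the use of rhombi and triangles whose sides follow the directions of a regular $6m$-gon. These occur in the curved hexagonal packings of Lubachevsky and Graham [12], which lie inside the polygon and are held by a container. We build outside the polygon, as in the disk stackings of phyllotaxis. The main new element is a thin outer layer that locks the whole structure while keeping every contact in compression.

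**Notation.** We identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$ and real inner product $\langle\cdot,\cdot\rangle$. The least value of $J$ over packings of $N$ disks is $J_N^*$. Constants in $O(\cdot)$ are absolute.

Section II fixes the data and Section III states the results. Section IV constructs the jam. Section V gives a two-lane example and completes the proofs.

## II. Assumptions

The statements about packings need no assumptions beyond the equality of the radii. For the control problem we use the following data.

- **A1** $f^i(x,u)=u$ and $M^i=1$.
- **A2** $U^i$ and $V^i$ are the closed unit disk.

These data satisfy H1–H5 of [1], with H5 reading $-2<1<2$. By Moreau's theorem [13], a closed convex set translated at speed at most $1$ sweeps any of its points along an arc of speed at most $1$. Hence $(P_L^i)$ is solved by $u^i=0$ for every admissible $y$, and every arc of packings that starts at $y_0$ and has speeds at most $1$ is feasible.

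This choice is only for definiteness. Whatever the data, a feasible process that ends in a trap is a strong local minimizer.

## III. Limits of local optimality conditions

**Theorem III.1.** For every sufficiently large integer $m$ there is a trap $\bar y$ with $N=6m(3m+8)$ disks such that

$$
\min_i\|\bar y^i\|=\frac{R}{\sin(\pi/6m)}=(1+o(1))\,\frac{R\sqrt{2N}}{\pi}.
$$

The radius of the empty region is thus a fixed fraction of the radius of the whole crowd when densely packed.

**Theorem III.2.** For every odd $N\ge3$ there is a trap with $J\ge R^2N(N^2-1)/24$. For every $N$, each local minimizer of $J$ among packings satisfies

$$
J\le R^2N(N^2-1)/6. \tag{1}
$$

For odd $N\to\infty$, the worst ratio $J/J_N^*$ over local minimizers lies between $(1-o(1))N/8$ and $2(N+1)/3$.

**Corollary III.3.** Let A1–A2 hold. Let $\bar y$ be a trap constructed in either theorem, and let $y_0=s\bar y$ with $s\ge1$. For all sufficiently large $T$:

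1. The radial motion $y(t)=(s-(s-1)t/T)\bar y$, with $u=0$, is a strong local minimizer of cost $J(\bar y)$.
2. For $s=1$ and $x=y$, it satisfies conditions 1–5 of [1, Theorem III.1] with cost multiplier $\lambda=1$.
3. The optimal value is $J_N^*$, and every optimal process brings some center within $2R$ of the exit.

Moreover, under A1–A2 and for any $y_0$ and $T$, the cost of a strong local minimizer with $\max_i\|v^i\|_{L^\infty}<1$ satisfies (1).

Consequently, no condition that is necessary for strong local optimality can guarantee a cost within a factor $o(N)$ of the optimum. Nor can it guarantee that even one disk ends within $o(R\sqrt N)$ of the exit, however long the horizon.

## IV. Proof of Theorem III.1

We scale the disks to diameter $1$ and write $z=(z_i)$ for the centers.

### A. A criterion for traps

A *bar* is a designated pair of centers at distance $1$. A *flex* is a vector $h\in\mathbb C^N$ such that

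$$
\gamma_{ij}(h):=\langle z_i-z_j,\,h_i-h_j\rangle=0
$$

on every bar. It is *trivial* if $h_i=\tau+\mathrm i\vartheta z_i$ for some $\tau\in\mathbb C$ and $\vartheta\in\mathbb R$.

**Lemma IV.1.** Suppose that a packing $z$ has only trivial flexes, and that there are forces $F_{ij}=F_{ji}>0$ on its bars with

$$
z_i=\sum_jF_{ij}(z_i-z_j)\quad\text{for all } i. \tag{2}
$$

Then $z$ is a trap.

*Proof.* By the inverse function theorem, a nearby packing has the form $z'=e^{\mathrm i\vartheta}(z+\tau\mathbf 1+h)$, with $\tau$ and $h$ small and $h$ orthogonal to the trivial flexes. Non-overlapping gives

$$
\gamma_{ij}(h)\ge-\tfrac12|h_i-h_j|^2\ge-\|h\|^2,
$$

so $\gamma_{ij}(h)\ge|\gamma_{ij}(h)|-2\|h\|^2$. Since all flexes are trivial, there is $c>0$ with $\sum F_{ij}|\gamma_{ij}(h)|\ge2c\|h\|$, the sum being over bars. By (2),

$$
\langle z,h\rangle=\sum F_{ij}\gamma_{ij}(h)\ge c\|h\|
$$

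for small $h$. Equation (2) also gives $\sum z_i=0$. Therefore $J(z')-J(z)\ge c\|h\|+\frac N2|\tau|^2$. ∎

### B. The configuration

Put

$$
\kappa=\frac{\pi}{3m},\qquad \zeta=e^{\mathrm i\kappa},\qquad \omega=\zeta^m=e^{\mathrm i\pi/3},\qquad L=\frac1{2\sin(\kappa/2)}.
$$

The points $p_a=\zeta^a/(\zeta-1)=-\mathrm iL\zeta^{a-1/2}$, $a\in\mathbb Z$, form a regular $6m$-gon with unit sides. Since $\omega+\bar\omega=1$,

$$
p_{a+1}-p_a=\zeta^a,\qquad p_{a+m}+p_{a-m}=p_a .
$$

The configuration has three parts. Its centers and bars are invariant under multiplication by $\zeta$, and labels that differ by a full turn are identified. We call each orbit of $6m$ centers a *row*.

**The inner net** consists of

$$
X(a,b)=p_a+p_b,\qquad m-1\le a-b\le2m .
$$

Its rows are indexed by $a-b$. Two centers whose labels differ by $(1,0)$ or $(0,1)$ are joined by a bar. We add two further families:

- the *arch bars* from $X(a,b)$ to $X(a+1,b+1)$ for $a-b=2m$, with vector $\omega\zeta^b$;
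- the *radial bars* from $X(a,b)$ to $X(a+1,b-1)$ for $a-b=m-1$, with vector $\omega^2\zeta^{b-1}$.

Row $2m$ is the polygon itself, because $X(b+2m,b)=p_{b+m}$. It will bound the empty region.

**The outer net** consists of

$$
Y(a,l)=p_a+p_{\lfloor l/2\rfloor}+p_{\lceil l/2\rceil},\qquad 2m+2\le2a-l\le4m .
$$

Its rows are indexed by $2a-l$. Again, labels differing by $(1,0)$ or $(0,1)$ are joined by a bar, with vector $\zeta^a$ or $\zeta^{\lfloor l/2\rfloor}$. The two nets share two rows:

$$
Y(b+2m,2b)=X(b+m,b),\qquad Y(b+2m,2b+1)=X(b+m,b+1). \tag{3}
$$

**The crown** rests on the two outermost rows, represented by

$$
Z_0=Y(m+1,0),\qquad Z_{-1}=Y(m+2,1)=Z_0+\omega\zeta+1 .
$$

Note that $\zeta Z_0=Z_{-1}+1$. Set $w=\omega\zeta+1+\bar\omega$ and $\eta=w/\bar w$. Then $|\eta|=1$ and

$$
\omega\zeta+1+\bar\omega=\eta\,(\bar\omega\bar\zeta+1+\omega). \tag{4}
$$

Since $w=2+\omega(\zeta-1)$, we have $\arg\eta=\kappa/2+O(\kappa^2)$. The crown consists of the rows of the nine points

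$$
\begin{aligned}
Z_2&=Z_{-1}+\bar\omega, & Z_3&=Z_0+\eta\bar\omega\bar\zeta, & Z_4&=Z_3+\eta,\\
Z_5&=Z_4+\eta, & Z_6&=Z_3+\eta\bar\omega, & Z_7&=Z_6+\eta,\\
Z_8&=Z_5+\zeta\eta\bar\omega, & Z_9&=Z_6+\eta\bar\omega, & Z_{11}&=Z_8+\zeta\eta\bar\omega .
\end{aligned}
$$

Identity (4) says that $Z_2=Z_4+\eta\omega$. Geometrically, the path $Z_0,Z_3,Z_4,Z_2$ is the mirror image of the path $Z_0,Y(m+2,0),Z_{-1},Z_2$, and the two enclose an empty hexagon. It follows that $Z_5=Z_2+\eta\bar\omega$ and

$$
\zeta Z_0-Z_2=\zeta Z_3-Z_5=\zeta Z_6-Z_8=\zeta Z_9-Z_{11}=\omega. \tag{5}
$$

Hence the following 19 pairs are at distance exactly $1$. They and their rotations are the bars of the crown.

| Center | Joined to | Center | Joined to | Center | Joined to |
|---|---|---|---|---|---|
| $Z_2$ | $\zeta Z_0,\ Z_{-1}$ | $Z_5$ | $Z_4,\ \zeta Z_3,\ Z_2$ | $Z_8$ | $\zeta Z_6,\ Z_5$ |
| $Z_3$ | $Z_0$ | $Z_6$ | $Z_4,\ Z_3$ | $Z_9$ | $Z_7,\ Z_6$ |
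| $Z_4$ | $Z_3,\ Z_2$ | $Z_7$ | $Z_6,\ Z_5,\ Z_4$ | $Z_{11}$ | $\zeta Z_9,\ Z_8$ |

Nine disks have 18 degrees of freedom. The extra bar closes exactly because of (4), and it is this bar that will lock the nets.

There are $(m+2)+(2m-1)-2+9=3m+8$ rows in all.

### C. The disks do not overlap

*Step 1: nearby centers have nearby labels.* We have

$$
|X(a,b)|=2L\cos\frac{(a-b)\kappa}2,\qquad
|Y(a,l)|=L\sqrt{5+4\cos\frac{(2a-l)\kappa}2}+O(\kappa). \tag{6}
$$

In either net, the modulus thus decreases by at least a positive constant from each row to the next. Each row is a regular $6m$-gon with sides at least $1$.

Take two centers of one net at distance $O(1)$. Their row indices differ by $O(1)$, so $O(1)$ bars lead from the first center to the row of the second. The point reached is $O(1)$ places from the second center along that row. Hence the two labels can be chosen to differ by a bounded pair $(r,s)$.

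*Step 2: pairs in one net.* The difference of two such centers is $re+se'+O(\kappa)$, where $e,e'$ are unit vectors with $|\langle e,e'\rangle|\le\frac12+O(\kappa)$. If $\max(|r|,|s|)\ge2$, its squared length is at least

$$
r^2+s^2-|rs|-O(\kappa)\ge3-O(\kappa).
$$

The remaining pairs are bars or diagonals. Up to sign, a diagonal has vector $\zeta^a+\zeta^b$ with $0\le a-b\le2m$, or $\zeta^a-\zeta^b$ with $m\le a-b\le3m$. Both have length at least $1$.

*Step 3: pairs in different nets.* By (6), centers belonging only to the inner net have modulus at most $\sqrt3L-\frac12+o(1)$. Those belonging only to the outer net have modulus at least $\sqrt3L+1-o(1)$.

*Step 4: pairs involving the crown.* By symmetry it suffices to work within bounded distance of $Z_0$. Give the point $r-s\omega$ of the triangular lattice the *level* $r+2s$. For bounded $r,s$,

$$
Y(m+1-s,r)=Z_0+r-s\omega+O(\kappa),
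$$

and this center is present exactly when $r+2s\le0$.

Similarly, $Z_k-Z_0$ is within $O(\kappa)$ of a lattice point of level $k$. Near $Z_0$, multiplication by $\zeta$ acts up to $O(\kappa)$ as translation by $2+\omega$, which generates the lattice points of level $0$. So the centers near $Z_0$ correspond one-to-one, with error $O(\kappa)$, to the lattice points of levels $k\le0$ and $k=2,\dots,9,11$.

Only lattice neighbors can therefore overlap, and their levels differ by $1$, $2$ or $3$. The neighboring pairs that involve the crown and are not bars are, up to rotation,

$$
\begin{gathered}
\zeta Z_3-Z_2=\omega+\eta\bar\omega,\qquad Z_8-Z_7=\eta(\omega+\zeta\bar\omega),\\
\zeta Z_6-Z_5=\zeta Z_9-Z_8=\omega+\zeta\eta\bar\omega .
\end{gathered}
$$

Each has length $|\omega+e^{\mathrm i\epsilon}\bar\omega|=2\cos(\pi/3-\epsilon/2)>1$ for some small $\epsilon>0$.

Thus, for large $m$, we have a packing of $6m(3m+8)$ disks whose centers have least modulus $L$.

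### D. Every flex is trivial

A flex gives each bar a real *angular velocity* $t$, defined by $h_j-h_i=\mathrm it(z_j-z_i)$. Around any cycle, the bar vectors weighted by their angular velocities sum to zero. Hence the three sides of a triangle have the same angular velocity, and so do opposite sides of a rhombus.

*The nets.* The rhombi of the inner net show that the bar $X(a,b)X(a+1,b)$ has an angular velocity $t_a$ independent of $b$. Likewise, $X(a,b)X(a,b+1)$ has an angular velocity $t'_b$ independent of $a$. The triangles on the arch bars give $t'_b=t_{b+2m}$, and those on the radial bars give $t'_b=t_{b+m}$. Therefore

$$
t'_b=t_b=t_{b+m}.
$$

Now let $a=b+2m$. By (3), the bar $Y(a,2b)Y(a,2b+1)$ belongs to the inner net and has angular velocity $t_b$. The triangle with vertices $Y(a,2b+1)$, $Y(a,2b+2)$, $Y(a+1,2b+2)$ has one side in the inner net, with angular velocity $t_{b+m}=t_b$. The rhombi of the outer net carry these values outward. So in both nets, a bar with vector $\zeta^j$ has angular velocity $t_j$.

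*The crown.* Consider the copy rotated by $\zeta^j$. The triangle $Z_{-1},\zeta Z_0,Z_2$ has angular velocity $t_j$. The five triangles with indices

$$
(2,4,5),\quad(4,5,7),\quad(4,6,7),\quad(3,4,6),\quad(6,7,9)
$$

are connected through common sides, so they share an angular velocity $\phi_j$. By the rhombus $Z_2,\zeta Z_0,\zeta Z_3,Z_5$ of the preceding copy, the bar $Z_0Z_3$ has angular velocity $\phi_{j-1}$.

The empty hexagon now gives

$$
t_{j+1}\,\omega\zeta+t_j(1+\bar\omega)=\phi_{j-1}\,\eta\bar\omega\bar\zeta+\phi_j\,\eta(1+\omega). \tag{7}
$$

Define real numbers $\mu_1,\mu_2$ by

$$
\omega\zeta=-\mu_1\eta\bar\omega\bar\zeta+\mu_2\eta(1+\omega).
$$

Both tend to $\frac12$ as $m\to\infty$, because $2\omega=-\bar\omega+(1+\omega)$. Put $\Delta_j=t_{j+1}-t_j$. Subtracting $t_j$ times (4) from (7) yields

$$
\phi_{j-1}=t_j-\mu_1\Delta_j,\qquad \phi_j=t_j+\mu_2\Delta_j .
$$

Comparing the two resulting expressions for $\phi_j$, we obtain

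$$
\mu_1\Delta_{j+1}=(1-\mu_2)\Delta_j .
$$

For large $m$, all the $\Delta_j$ therefore have the same sign. Their sum over a full turn is zero, so they all vanish, and all $t_j$ and $\phi_j$ are equal.

After subtracting a trivial flex, $h$ vanishes outside the rows of $Z_8$ and $Z_{11}$. Each of these, in that order, is joined by two non-parallel bars to centers at rest. Hence $h=0$.

### E. Positive forces

We construct rotation-invariant forces, proceeding from the crown toward the exit. Orient each bar from the center treated earlier to the one treated later, and let $e$ be its unit vector. The arch bars may be oriented either way. At a center $z$, equation (2) becomes

$$
\sum_{\text{leaving }z}Fe=-z+\sum_{\text{arriving at }z}Fe. \tag{8}
$$

We call the right-hand side the *load* at $z$.

Suppose that (8) holds on the set $W$ of rows treated so far. Multiply it by $\bar z$, take imaginary parts, and sum over $W$. The bars inside $W$ cancel, leaving the moment identity

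$$
\sum_{\text{bars leaving }W}F\operatorname{Im}(\bar ze)=0. \tag{9}
$$

*Step 1: the crown and the rows of $Z_0,Z_{-1}$.* Let $P_k,Q_k,S_k$ be the forces on the bars from level $k$ to levels $k-1,k-2,k-3$, with value zero where there is no bar. Up to $O(\kappa)$, these bars have directions $-1$, $\omega$ and $-1+\omega$. Also

$$
-Z_k=\frac{\mathrm i(2+\omega)}{\kappa}+O(1)=\frac{-8+10\omega+O(\kappa)}{2\sqrt3\,\kappa}.
$$

Measure forces in units of $1/(2\sqrt3\kappa)$ and fix $P_5=1$. Equations (8) at the eleven points $Z_k$ then form a linear system of 22 equations in 22 unknowns. As $m\to\infty$, its coefficients converge to those of

$$
P_k+S_k=8+P_{k+1}+S_{k+3},\qquad Q_k+S_k=10+Q_{k+2}+S_{k+3}. \tag{10}
$$

Substitution shows that (10) has the following solution, where a dash marks an absent bar.

| $k$ | 11 | 9 | 8 | 7 | 6 | 5 | 4 | 3 | 2 | 0 | −1 |
|---|---|---|---|---|---|---|---|---|---|---|---|
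| $P_k$ | – | – | – | 3 | – | 1 | 14 | – | – | 49 | 88 |
| $Q_k$ | 2 | 4 | 2 | 9 | 1 | 12 | 16 | – | 18 | 69 | 41 |
| $S_k$ | 8 | 8 | 16 | 5 | 19 | 23 | – | 41 | 31 | – | – |

The limit system is nonsingular. Indeed, consider its homogeneous version, with $P_5=0$. The forces with $k=11,9,8$ vanish. The equations for $k=7,5,4$ give $Q_5=P_7$ and $P_4=-P_7$. The two equations for $k=3$ give $P_4=Q_5$. So $P_7=0$, and the remaining forces vanish successively.

By continuity, for large $m$ the exact system has a positive solution with $Q_0>Q_{-1}$.

*Step 2: the outer net.* Return to the original units. Write $A_d=Y(d,0)$ and $B_d=Y(d,1)$. The bars leaving $A_d$ have directions $\zeta^d$ and $-\bar\zeta$. Call their forces $f_d$ and $g_d$. The bars leaving $B_d$ have directions $\zeta^d$ and $-1$. Call their forces $f'_d$ and $g'_d$.

Step 1 has treated $A_{m+1}=Z_0$ and $B_{m+2}=Z_{-1}$, and it gave $f_{m+1}>f'_{m+2}>0$. At $A_{m+2},B_{m+3},A_{m+3},\dots,A_{2m-1}$, in this order, the two outgoing forces are uniquely determined by (8):

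$$
\begin{aligned}
f_d\zeta^d-g_d\bar\zeta&=f_{d-1}\zeta^{d-1}-g'_d-A_d,\\
f'_d\zeta^d-g'_d&=f'_{d-1}\zeta^{d-1}-g_{d-1}-B_d .
\end{aligned} \tag{11}
$$

We must show that they are positive. Let $\mathrm c_d=\cos d\kappa$, $\mathrm s_d=\sin d\kappa$, and

$$
r_d=L(\mathrm c_{d-1/2}+2\mathrm c_{1/2}),\qquad
\ell_d=L(\mathrm c_{1/2}+2\mathrm c_{d+1/2}),\qquad
\ell'_d=\tfrac12(\ell_{d-1}+\ell_d).
$$

Then $r_d>0$. Since $\ell_{2m-1}=\sqrt3/2$, we also have $0<\ell_d<\ell'_d<\ell_{d-1}$ for $m+2\le d\le2m-1$. Applying (9) just after treating $B_d$, and again just after treating $A_d$, gives

$$
r_dg'_d=\ell_{d-1}f_{d-1}+\ell'_df'_d,\qquad r_{d+1}g_d=\ell_df_d+\ell'_df'_d. \tag{12}
$$

It is therefore enough to prove that all $f_d$ and $f'_d$ are positive.

Put $\xi_d=f_{d-1}\mathrm s_d$ and $\xi'_d=f'_d\mathrm s_d$. Multiply the first equation of (11) by $\zeta$ and take imaginary parts in both equations. This gives

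$$
\xi_{d+1}=\xi_d+r_{d+1}-\mathrm s_1g'_d,\qquad \xi'_{d+1}=\xi'_d+r_{d+1} \tag{13}
$$

for $m+2\le d\le2m-1$, where the last equation serves as the definition of $\xi'_{2m}$. In particular, every $\xi'_d$ is positive.

Let $\Sigma_d=\xi_d+\xi'_d$. As long as $\xi_d>0$, (12) and (13) imply

$$
\Sigma_{d+1}\ge(1-\epsilon_d)\Sigma_d+2r_{d+1},\qquad
\epsilon_d:=\frac{\mathrm s_1\ell_{d-1}}{\mathrm s_dr_d}. \tag{14}
$$

The numbers $\epsilon_d$ are positive and $O(\kappa)$. By Riemann summation, their sum converges to

$$
\int_{\pi/3}^{2\pi/3}\frac{1+2\cos\theta}{(2+\cos\theta)\sin\theta}\,d\theta
=\left[\log\frac{\sin\theta}{2+\cos\theta}\right]_{\pi/3}^{2\pi/3}=\log\frac53 .
$$

Thus $\Pi:=\prod_{d=m+2}^{2m-1}(1-\epsilon_d)$ tends to $3/5$, and it exceeds $1/2$ for large $m$.

Suppose that $\xi_{m+2},\dots,\xi_d$ are positive. Since $\Sigma_{m+2}>2\xi'_{m+2}$, iterating (14) gives

$$
\Sigma_{d+1}\ge2\Pi\Big(\xi'_{m+2}+\sum_{j=m+3}^{d+1}r_j\Big)=2\Pi\,\xi'_{d+1}>\xi'_{d+1}.
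$$

Hence $\xi_{d+1}>0$, which completes the induction.

*Step 3: the row of $B_{2m}=X(m,1)$.* Its load is

$$
-B_{2m}+f'_{2m-1}\zeta^{2m-1}-g_{2m-1},
$$

and $-B_{2m}$ is a positive multiple of $\omega^2$. The load thus lies in the open cone spanned by $\omega$ and $-1$. The three outgoing bars have directions $\omega$, $\omega^2$ and $-1$. Give the middle, radial one a sufficiently small positive force. The other two forces are then positive.

*Step 4: the inner net.* Treat the rows $j=a-b=m,\dots,2m-1$ in turn. The inward radial direction at $X(a,b)$ is $\mathrm i\zeta^{(a+b-1)/2}$. The outgoing bars have directions $\zeta^a$ and $-\zeta^{b-1}$. They lie on opposite sides of the radial direction, at the same acute angle $\pi/2-(j+1)\kappa/2$.

Every arriving bar also makes an acute angle with the radial direction. This angle is $\pi/2-(j-1)\kappa/2$ for the two bars from row $j-1$. It is $\kappa/2$ for the additional bar arriving at row $m$ from the outer net, and $0$ for the radial bar arriving at row $m+1$. So the load has a positive inward component, and the two outgoing forces have a positive sum. Radial bars have zero moment, so (9) shows that these two forces are equal. Both are therefore positive.

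Finally, each center of row $2m$ receives two equal forces that are symmetric about its radius. Its load points toward the exit and is balanced by a common positive force on the arch bars.

Lemma IV.1 now applies. Scaling by $2R$ proves Theorem III.1. ∎

**Remark IV.2.** For large $m$, the same packing is a strict local minimizer, up to rotation, of the sum of the unsquared distances. Replace the term $-z$ in (8) by $-z/|z|$. Identity (9) is unchanged, and Step 1 has the same limit after a change of units. In (13), the two terms $r_{d+1}$ are divided by $|A_d|$ and $|B_{d+1}|$, whose ratio is $1+O(\kappa)$. The factor $2\Pi$ becomes $(2-O(\kappa))\Pi$, which still exceeds $1$. Steps 3 and 4 are unchanged. In Lemma IV.1, Taylor expansion gives a lower bound $c'(\|h\|+|\tau|^2)$, because the Hessian of $\tau\mapsto\sum|z_i+\tau|$ at $0$ is positive definite.

## V. Crowd motion example with two lanes

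### A. Proof of Theorem III.2

Let $N=2k+1$ and again take unit diameter. For $j=0,\dots,2k$, set

$$
z_j=\frac{j-k}2+\mathrm i\,\frac{\sqrt3}{2N}\times
\begin{cases}k,&j\text{ even},\\-(k+1),&j\text{ odd}.\end{cases}
$$

These centers form two straight lanes, with the exit between them. Pairs whose indices differ by $1$ or $2$ are at distance $1$, and we take them as bars. All other pairs are at distance at least $3/2$. The bars form a strip of triangles, so every flex is trivial.

Write $d_j=F_{j,j+1}$ and $e_j=F_{j,j+2}$, with value zero for absent bars. The imaginary and real parts of (2) read

$$
d_{j-1}+d_j=\begin{cases}k/N,&j\text{ even},\\(k+1)/N,&j\text{ odd},\end{cases}
\qquad
e_{j-2}-e_j+\frac{d_{j-1}-d_j}2=\frac{j-k}2 .
$$

They are solved by

$$
d_{2r}=\frac{k-r}N,\quad d_{2r-1}=\frac rN,\quad
e_{2r}=\frac{k(r+1)(k-r)}N,\quad e_{2r-1}=\frac{(k+1)r(k-r)}N .
$$

These expressions vanish for the absent bars at the two ends and are positive on all actual bars. By Lemma IV.1, $z$ is a trap. After scaling by $2R$, the real parts alone give

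$$
J\ge\frac{R^2}2\sum_{j=0}^{2k}(j-k)^2=\frac{R^2N(N^2-1)}{24}.
$$

For the upper bound, consider any local minimizer and a connected component of its contact graph, with $K$ disks. The centroid of the component is the exit, since otherwise a small translation of it would lower $J$.

Number its centers so that each initial segment is connected. Among the predecessors of $y^j$, the $r$-th nearest is then at distance at most $2Rr$. Consequently,

$$
\frac12\sum_{j=1}^K\|y^j\|^2=\frac1{2K}\sum_{i<j}\|y^i-y^j\|^2
\le\frac{2R^2}K\sum_{j=1}^K\sum_{r=1}^{j-1}r^2=\frac{R^2K(K^2-1)}6 .
$$

Summing over the components gives (1).

It remains to estimate $J_N^*$. Among sets of area $N\pi R^2$, the centered disk minimizes $\int\|x\|^2dx$. Applying this to the union of the $N$ disks gives $J_N^*\ge R^2N(N-1)/4$. A centered $q\times q$ grid of spacing $2R$, with $q=\lceil\sqrt N\rceil$, gives $J_N^*\le R^2q^2(q^2-1)/3$. The bounds on the ratio follow. ∎

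### B. Proof of Corollary III.3

The radial motion consists of packings, and its speeds are below $1$ for large $T$. It is feasible by Section II and ends in a trap. This proves assertion 1.

For assertion 2, in the notation of [1], take

$$
\lambda=1,\qquad \rho=\alpha=0,\qquad q_L=0,\qquad\nu_L=0,\qquad q_H=-\bar y .
$$

On each bar let $\nu_H^{ij}=2RF_{ij}$ on $[0,T)$ and $\nu_H^{ij}(T)=0$. For all other pairs let $\nu_H^{ij}=0$. The modulus $\rho=0$ is admissible because $J$ does not involve the lower level variables.

Since $v=0$, the adjoint equations hold with constant arcs. The boundary conditions reduce to $q_H(T)=-\bar y$, and the lower level maximum condition is trivially satisfied. The upper level maximum condition becomes

$$
-\bar y^i+\sum_{j\ne i}\nu_H^{ij}\frac{\bar y^i-\bar y^j}{\|\bar y^i-\bar y^j\|}=0,
$$

which is (2).

For assertion 3, any two configurations of $N$ distinct points in the plane can be joined by a piecewise linear path of such configurations. A large dilation turns this into a path of packings. Adding the dilations at both ends, we can join $y_0$ to a minimizer of $J$ by a Lipschitz path of packings. That path is feasible once $T$ is large. Moreover, if no center of a packing lies within $2R$ of the exit, relocating one disk to the exit lowers $J$.

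For the last statement, suppose that a strong local minimizer has speeds bounded away from $1$ and violates (1). By the preceding proof, some contact component of its final packing has its centroid away from the exit. Run the motion slightly faster, and use the time saved to translate this component toward the exit. The new arc is feasible, uniformly close and cheaper, which is a contradiction. ∎

## VI. Conclusion

Congruent frictionless disks can form a stable jam around an exit in open space. In the model of [1], the resulting processes pass every test that is necessary for strong local optimality, so no refinement of the Maximum Principle of that kind can exclude them. Among locally minimizing packings, the worst loss in cost has order exactly $N$ for odd $N$.

Two quantitative questions remain. The largest empty radius of a trap is at least of order $R\sqrt N$ along our sequence of values of $N$, and is $O(RN)$ by (1). We do not know its true order. The two cost bounds in Theorem III.2 differ by a factor of four, and we do not know whether the two-lane example is asymptotically the worst.
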